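# An Error Floor for Non-Saturating Decoders on LDPC Codes with No Low-Weight Pseudocodewords

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error floors of low-density parity-check (LDPC) codes are usually attributed either to message saturation or to low-weight codewords, stopping sets and pseudocodewords. We prove that a floor can occur with none of these causes.

For all degrees with $3\le d_v<d_c$ and $d_c\ge5$, and any fixed lower bound on the girth, we construct an infinite family of $(d_v,d_c)$-regular codes on which linear programming decoding corrects a linear number of errors. Each code contains the same elementary trapping set. At sufficiently low noise on the binary symmetric or Gaussian channel, the non-saturating sum-product and min-sum decoders, with the flooding schedule, stay in this set forever with a probability bounded below independently of the block length. For sum-product decoding on the Gaussian channel, this holds at every signal-to-noise ratio above the density evolution threshold. The codes are specially designed, and the trapping set, although of fixed size, is large.

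**Index Terms:** LDPC code, error floor, trapping set, sum-product algorithm, min-sum algorithm, linear programming decoding, pseudocodeword, density evolution.

## I. Introduction

When a low-density parity-check (LDPC) code [1] is decoded iteratively, its error rate often falls steeply as the channel improves and then levels off into an *error floor*. MacKay and Postol [2] and Richardson [3] traced such floors to small subgraphs of the Tanner graph, now called trapping sets (TSs). Two explanations have been offered for the decoder's inability to leave them.

The first blames the saturation of log-likelihood ratios (LLRs). Sun [4] modeled an elementary TS as a linear system whose wrong messages grow as $r^l$ in $l$ iterations, where $r<d_v-1$ and $d_v$ is the variable degree. Density evolution (DE) predicts that the correct messages outside the TS grow as $(d_v-1)^l$, so they should win unless they are clipped. Raising the clipping level does lower observed floors [5], [6], and Zhang and Siegel [7] proved correction under a separation hypothesis on computation trees. Butler and Siegel [8] quantified when the required growth sets in under the Gaussian approximation to DE. They also observed that DE mispredicts the LLR variance on a graph with cycles, and left open whether a floor survives on such graphs.

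The second explanation blames pseudocodewords. Wiberg [9] analyzed iterative decoding on computation trees. Vontobel and Koetter [10] proposed graph-cover pseudocodewords as a tractable model, and these are exactly the objects that govern linear programming (LP) decoding [11], [12]. The model is known to be inexact [13], and numerical work shows differences on short codes [14]. Minimum pseudoweight nevertheless remains a standard predictor of error floors.

We show that the two explanations together are incomplete. For $3\le d_v<d_c$ with $d_c\ge5$, we construct regular codes of arbitrarily large fixed girth that have linear minimum and stopping distances, polynomially large Gaussian pseudoweight, and a linear LP correction radius. On these codes, one elementary TS of fixed size defeats the non-saturating flooding decoders, however many iterations are allowed. On a sufficiently good binary symmetric channel, the LP block error rate therefore decays exponentially with the block length, while the sum-product block error rate does not tend to zero. To our knowledge, no such separation was known.

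The mechanism is feedback that the linear model omits. A check node's output is no larger in magnitude than its weakest input, so slow growth inside a TS can spread. In our graphs it spreads to every edge, and no message grows at a rate above $r$. The graphs are built for this purpose, and we make no claim about random or standardized codes.

## II. Preliminaries

**Assumption 1.** Codes are binary and $(d_v,d_c)$-regular, with $3\le d_v<d_c$ and $d_c\ge5$. We write $n$ for the block length and put $q=d_v-1$.

**Assumption 2.** The channel is the binary symmetric channel (BSC) with crossover probability $p$, or the additive white Gaussian noise (AWGN) channel with inputs $\pm1$ and signal-to-noise ratio (SNR) $1/\sigma^2$. By symmetry, the all-zero codeword is sent.

**Assumption 3.** The decoder is the sum-product algorithm (SPA) or the min-sum (MS) algorithm, with the flooding schedule and no saturation.

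Let $\lambda_v$ be the channel LLR of variable $v$. On an edge $(v,c)$, let $X_l(v,c)$ be the message toward the check and $Y_l(v,c)$ the message toward the variable. Then

$$X_0(v,c)=\lambda_v,\qquad X_{l+1}(v,c)=\lambda_v+\sum_{c'\ne c}Y_l(v,c'),\tag{1}$$

and the decision on $v$ is the sign of $\lambda_v+\sum_cY_l(v,c)$. The MS rule obtains $Y_l(v,c)$ by applying $\operatorname{ms}(x)=\prod_i\operatorname{sgn}(x_i)\cdot\min_i|x_i|$ to the other inputs of $c$. It satisfies

$$\operatorname{ms}(x)\ge\min_i x_i,\qquad |\operatorname{ms}(x)|=\min_i|x_i|.\tag{2}$$

The SPA rule differs from $\operatorname{ms}$ by at most $\ln(d_c-1)$. If all LLRs are measured in a unit $m$, the difference is at most $\ln(d_c-1)/m$.

An elementary $(a,b)$ TS is a set $\mathcal T$ of $a$ variables such that $b$ checks have one neighbor in $\mathcal T$ and all others have zero or two. Its state matrix $\mathbf A$ is the $(0,1)$-matrix of the update (1) on the edges from $\mathcal T$ to checks with two neighbors in $\mathcal T$, when those checks simply relay messages. For a connected TS with $b>0$, the spectral radius $r$ of $\mathbf A$ is less than $q$ [4], [6].

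We say that the decoder is *trapped* by $\mathcal T$ if all of the following hold:

- At every iteration, some bit of $\mathcal T$ is wrong.
- From some iteration on, the wrong bits are exactly those of $\mathcal T$.
- Every edge $e$ of the graph satisfies $\limsup_l|X_l(e)|^{1/l}\le r$.

The first property means that no stopping rule avoids the error.

A *pseudocodeword* is a nonzero vector $\omega\ge0$ on the variables such that

$$\omega(v)\le\sum_{u\in c\setminus v}\omega(u)\quad\text{for every edge }(v,c).\tag{3}$$

Write $\omega(S)$ for its sum over $S$ and $\|\omega\|$ for its total sum. LP decoding corrects the error set $S$ if $\omega(S)<\|\omega\|/2$ for every pseudocodeword [11]. The AWGN pseudoweight $\|\omega\|^2/\sum_v\omega(v)^2$ is at least $\|\omega\|/\max_v\omega(v)$. Indicators of nonempty stopping sets, including nonzero codewords, are pseudocodewords.

All walks below are non-backtracking.

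## III. Construction of the Codes

We attach a designed subgraph to a sparse random graph. Two lemmas are needed first. The first uses the switching idea of Erdős and Sachs [15].

**Lemma 1.** *Consider a bipartite multigraph with degrees at most $d_c$ and disjoint edge classes $E_1,E_2,\dots$. A switch replaces edges $(v,c),(v',c')$ of one class by edges $(v,c'),(v',c)$ of that class. After suitable switches, every cycle through an edge of $E_i$ is longer than $L_i=\lfloor\log_{d_c}|E_i|\rfloor-2$, for every $i$.*

*Proof:* Call a cycle bad if it violates the conclusion, and suppose that every reachable graph has one. Choose a graph that maximizes the length $\ell$ of a shortest bad cycle, and then minimizes the number of bad cycles of length $\ell$. Take such a cycle, with an edge $e\in E_i$ and $\ell\le L_i$. At most $2d_c^{L_i+1}<|E_i|$ edges lie within distance $L_i$ of $e$. Switch $e$ with an edge $e'\in E_i$ that is farther away.

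This destroys the chosen cycle. Any new cycle contains either an old path from $e$ to $e'$, or both new edges and an old path joining the ends of $e$. In the first case it is longer than $L_i$. In the second case that path formed a cycle with $e$, necessarily of length at least $\ell$, so the new cycle is longer than $\ell$. This contradicts the choice of graph. ∎

**Lemma 2.** *There are positive constants $\alpha\le1/2$, $\kappa\le\alpha/d_c$, $\gamma$ and $D$, depending only on the degrees, with the following property. For large $n_0$, any prescribed number of checks between $\kappa n_0/(2q)$ and $\kappa n_0$ can be deleted from some $(d_v,d_c)$-regular graph with $n_0$ variables so that the remaining graph $B$ satisfies:*

*(a) $B$ has girth at least $\gamma\log n_0$, and no variable has lost more than one edge.*

*(b) Every edge of $B$, leaving its variable, begins a walk of length at most $D$ to a variable that has lost an edge.*

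*(c) Every pseudocodeword of $B$ has $\max_v\omega(v)\le n_0^{-\gamma}\|\omega\|$, and $\omega(S)\le\|\omega\|/64$ whenever $|S|\le\alpha n_0$.*

*Proof:* Let $C_1$ bound the numbers of nodes and of edges in a ball of radius $28$, and put $\varepsilon=1/(2C_1)$. In the configuration model, the expected number of subgraphs with $s\le n_0/2$ nodes and $s+j\le d_vs$ edges is at most

$$(2\mathrm e\,n_0/s)^s\,2^{d_vs}\,(d_cs/n_0)^{s+j}\le C^s(s/n_0)^j.$$

Summing over $s$ shows that, for small constants $\alpha_0,\gamma_0>0$, with probability tending to one:

- every subgraph with $s\le\alpha_0n_0$ nodes has at most $(1+\varepsilon)s$ edges;
- every subgraph with $s\le\gamma_0\log n_0$ nodes has at most $s$ edges.

The probability of girth at least $6$ stays bounded away from zero, by the Poisson limit for short cycles [16]. Fix a graph with all three properties, and put $\alpha=\alpha_0/C_1$.

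By the second property, cycles shorter than $(\gamma_0/4)\log n_0$ are at least that far apart, and every component has more than $\gamma_0\log n_0$ nodes. Pick one check on each such cycle. Extend this set to a maximal set $Z_1$ of checks at mutual distance at least $D_0$, where $D_0\ge 6$ is a constant. Extend $Z_1$ to a maximal set $Z_2$ at mutual distance at least $6$.

Maximality gives $|Z_2|\ge\kappa n_0$ for a small $\kappa$ independent of $D_0$. Counting disjoint balls gives $|Z_1|=O(n_0/D_0)$, which is below $\kappa n_0/(2q)$ for large $D_0$. Delete a set $Z$ of the prescribed size with $Z_1\subseteq Z\subseteq Z_2$. This proves (a).

For (b), consider the tree of walks in $B$ of length at most $2D_0+6$ that begin with the given edge. A node at depth $D_0+3$ was within distance $D_0+1$ of $Z$. The last variable on a shortest path from it to $Z$ lies in the tree and is not the root.

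For (c), note that two variables that have lost an edge never share a check of $B$. Start at $v$, forbid at most one of its edges, and apply (3) repeatedly. At least one of any two consecutive variables has two onward checks, so

$$\sum_{\text{walks of length }4k}\omega(\text{endpoint})\ge2^k\omega(v).\tag{4}$$

The endpoints are distinct when $8k$ is less than the girth. This gives the first bound, after reducing $\gamma$.

Now consider the subgraph within distance $28$ of $S$. Any set $F$ of its edges touches at least $|F|/(1+\varepsilon)$ nodes. By the fractional form of Hall's theorem and the integrality of the bipartite matching polytope, there is a random injective partial assignment of edges to incident nodes in which each edge is assigned with probability $1/(1+\varepsilon)$.

Call $v\in S$ good if every edge in its ball of radius $28$ is assigned. This has probability at least $1/2$. For each good $v$, apply (4) with $k=7$, forbidding the edge assigned to $v$. Every edge on the resulting walks is assigned to its forward end. Each walk can therefore be retraced from its endpoint, so all endpoints are distinct, even for different $v$. The good variables thus have total weight at most $\|\omega\|/128$. Taking expectations completes the proof. ∎

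Fix a target girth $g\ge6$ and a multiple $M\ge d_c^{g+2}$ of $2d_c$. We next choose a large integer $R$, and finally take $n_0$ large. The graph $G$ has four parts.

**The core.** Choose $a$ with $R^2\le a<R^2+2d_c$ such that $2d_c$ divides $a+2(1+q+\dots+q^{R-1})$. Then $a$ is even. A random $d_v$-regular graph on $a$ vertices has all nontrivial eigenvalues at most $2\sqrt q+o(1)$ in absolute value with probability tending to one [17]. It exceeds any fixed girth with probability bounded away from zero [16]. We can therefore choose such a graph $H$ with a uniform two-sided spectral gap and with girth tending to infinity with $R$. For large $R$, these properties rule out bridges.

Mark $M+1$ edges of $H$ whose mutual distances tend to infinity with $R$. Place a variable on each vertex and a check on each edge. Cut one marked edge, giving each of its ends a separate check. These two checks are the *defects*. The checks on the other $M$ marked edges are the *hubs*. All checks introduced so far are *core checks*, and the variables form a connected elementary $(a,2)$ TS $\mathcal T$. Let $N=d_va$ be its number of Tanner edges.

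**The funnel.** Take layers $V_1,\dots,V_{5K}$ of variables. Stage $k$, for $0\le k<K$, consists of layers $5k+1,\dots,5k+5$, each of size $Mq^k$.

Let $\mathcal C_0$ be the set of hubs, and add sets $\mathcal C_1,\dots,\mathcal C_{5K}$ of *rail checks*. A check in $\mathcal C_j$ has one edge to $V_j$ and one to $V_{j+1}$, whenever these layers exist. A variable in $V_j$ has one edge to $\mathcal C_{j-1}$. It has $q$ edges to $\mathcal C_j$ if $5\mid j$, and one otherwise.

For $j\equiv1,3\pmod5$, the remaining $q-1$ edges of each variable in $V_j\cup V_{j+1}$ go to *steering checks*. Each of these has two edges to $V_j$ and two to $V_{j+1}$. "Inward" means toward smaller $j$.

**Two trees.** Attach a root variable to each defect, and grow from it a tree with $R$ generations of variables. Each variable before the last generation has $q$ further checks, each leading to one child. The $2q^R$ remaining edges of the last generations go to distinct steering checks of stage $R$.

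**The bulk.** Every variable so far has degree $d_v$, and every check has degree at most $5$. The number of variables is divisible by $d_c$, and hence so is the number $F$ of edges needed to raise all check degrees to $d_c$. Since $F$ is asymptotically proportional to $q^K$, we can choose $K=\Theta(\log n_0)$ with $\kappa n_0/(2q)\le F/d_c\le\kappa n_0$. Take $B$ from Lemma 2 with $F/d_c$ deleted checks, and reconnect its $F$ lost edges to the unfilled checks. These edges are the *links*.

Finally, apply Lemma 1. For each $j$, the edges from $V_j$ to $\mathcal C_{j-1}$, to $\mathcal C_j$, and to steering checks form separate classes. The links form one class, and the $2q^R$ final tree edges form another. Switching preserves the description above. The result is a $(d_v,d_c)$-regular graph $G$ with $n_0\le n\le2n_0$.

**Lemma 3.** *(a) $G$ has girth at least $g$. There is a constant $C_0\ge1$, independent of $n$, such that every cycle of length $\ell$ lies within distance $C_0\ell$ of $\mathcal T$.*

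*(b) For large $n$, no walk of length at most $20N$ with both ends at core checks uses a link.*

*Proof:* A cycle that meets the bulk has length $\Omega(\log n)$, by Lemmas 1 and 2, and every node is within distance $O(\log n)$ of $\mathcal T$. A cycle through an edge of stage $k$ is longer than $\lfloor\log_{d_c}(Mq^k)\rfloor-2\ge g$, and that edge is within distance $O(k+1)$ of $\mathcal T$. Any other cycle lies within bounded distance of $\mathcal T$. It either lies in the core or uses a final tree edge, so it has length at least $g$ for large $R$. This proves (a).

Let $\Gamma$ consist of the core, the trees and enough initial stages to contain every cycle of length at most $20N$. It is connected, and its size is bounded independently of $n$. A walk violating (b) has a subwalk through a link whose ends, but no interior nodes, lie in $\Gamma$. This subwalk contains no cycle, so it is a path. Closing it inside $\Gamma$ gives a cycle of bounded length through a link, which is impossible for large $n$. ∎

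By (a), the number of cycles of any fixed length is bounded independently of $n$. The graphs are thus locally tree-like, and their DE is that of the regular ensemble.

**Lemma 4.** *For large $n$, every pseudocodeword of $G$ has $\max_v\omega(v)\le n^{-\gamma/2}\|\omega\|$, and $\omega(S)<\|\omega\|/4$ whenever $|S|\le\alpha n/2$.*

*Proof:* The restriction of $\omega$ to $B$ satisfies (3), so Lemma 2(c) applies to it. Following rail checks outward bounds each funnel coordinate by a sum of $O(\log n)$ bulk coordinates. Next apply (3) at the steering checks that meet the trees, up the trees, at a defect, and along a spanning tree of the core. Every coordinate is then $O(n_0^{-\gamma}\log n)\|\omega\|$. This proves the first claim, and shows that the core and trees have total weight $o(\|\omega\|)$.

Let $w_j$ be the weight of the bulk variables linked to $\mathcal C_j$. Summing (3) over $\mathcal C_j$ gives

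$$\omega(V_j)\le\omega(V_{j+1})+w_j,$$

with an extra factor $1/q$ on the right when $5\mid j$. Here $V_{5K+1}$ is empty. The funnel therefore has weight at most $10\sum_jw_j$. At most $\alpha n_0$ bulk variables have a link, and each has only one, so $\sum_jw_j\le\|\omega\|/64$. Hence $\omega(S)\le(11/64+o(1))\|\omega\|$. ∎

## IV. Analysis of Decoding without Saturation

Call a variable $v\notin\mathcal T$, and each edge $e=(v,c)$ at it, *outer*. Let $d(e)=d(v)$ be the distance from $v$ to $\mathcal T$. Put

$$\delta=8(M+1)/N=O(R^{-2}).$$

We first build two comparison functions, one to bound outer messages from above and one to bound them from below. The random walk used for the first is a random branch of a deviation in the sense of Wiberg [9].

**Lemma 5.** *For large $R$ there is a finite function $h$ on outer edges with $h(e)\ge(1-\delta)^{-d(e)/2}$, with $h\le1.1$ on the two edges from tree roots to defects, and with*

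$$\frac1q\sum_{c'\ne c}\hat h(v,c')\le(1-\delta)\,h(v,c).\tag{5}$$

*Here $\hat h(v,c)=1$ if $c$ is a core check, and $\hat h(v,c)=\min_{u\in c\setminus v}h(u,c)$ otherwise.*

*Proof:* Define a Markov chain on outer edges. From $(v,c)$, choose a check $c'\ne c$ of $v$ uniformly. Stop if $c'$ is a core check. Otherwise move to $(u,c')$, where $u\ne v$ is chosen as follows:

- At a rail or steering check, take an innermost funnel variable other than $v$.
- At a tree check, take the child.
- At a bulk check, take a variable from which the walk can reach a link soonest.

If the rule offers no candidate, take any $u\ne v$. Let $\tau$ count the steps, including the stopping step, and put $h(e)=\mathbb E_e(1-\delta)^{-\tau}$. Conditioning on the first step gives (5), and $\tau\ge d(e)/2$ gives the lower bound. It remains to estimate $\tau$.

We construct a supermartingale $\Phi$. Give the value $\mathrm{in}_j$ to edges between $V_j$ and $\mathcal C_j$, and $\mathrm{out}_j$ to edges between $V_{j+1}$ and $\mathcal C_j$. For $j\equiv1,3\pmod5$, give the value $\mathrm{st}_j$ to the steering edges of $V_j$. For such $j$, the martingale equations are

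$$\begin{aligned}
q\,\mathrm{out}_{j-1}&=\mathrm{out}_j+(q-1)\mathrm{st}_j,& q\,\mathrm{out}_j&=\mathrm{out}_{j+1}+(q-1)\mathrm{st}_j,\\
q\,\mathrm{in}_j&=\mathrm{in}_{j-1}+(q-1)\mathrm{st}_j,& q\,\mathrm{in}_{j+1}&=\mathrm{in}_j+(q-1)\mathrm{st}_j,\\
q\,\mathrm{st}_j&=\mathrm{in}_{j-1}+\mathrm{out}_j+(q-2)\mathrm{st}_j.
\end{aligned}$$

With $\Delta=\mathrm{out}_{j-1}-\mathrm{in}_{j-1}$, they are solved by

| $\Phi$ | $\mathrm{st}_j$ | $\mathrm{in}_j$ | $\mathrm{out}_j$ | $\mathrm{in}_{j+1}$ | $\mathrm{out}_{j+1}$ |
|---|---|---|---|---|---|
| $(\Phi-\mathrm{in}_{j-1})/\Delta$ | $\frac q{q+1}$ | $\frac{q-1}{q+1}$ | $\frac{2q}{q+1}$ | $\frac{q-1}q$ | $q$ |

Thus a pair of layers multiplies the gap $\mathrm{out}-\mathrm{in}$ by $q-1+1/q$. For $5\mid j$, the equations are $\mathrm{out}_{j-1}=\mathrm{out}_j$ and $q\,\mathrm{in}_j=\mathrm{in}_{j-1}+(q-1)\mathrm{out}_j$, which divide the gap by $q$. A full stage multiplies it by

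$$\nu=\frac{(q-1+1/q)^2}{q}>1.\tag{6}$$

Start from $\mathrm{in}_0=1$ and $\mathrm{out}_0=2$. All values are then at least $1$, and those of stage $k$ are $\Theta(\nu^k)$, with constants depending only on $q$.

On the edge from a tree variable of generation $i\in\{1,\dots,R\}$ toward its parent or defect, let $\Phi$ be $2^{R+1-i}$ times the largest value in stage $R$. On all remaining outer edges, let $\Phi=\mathrm{out}_{5K}$, which is the maximum value for large $n$. After stopping, let $\Phi=0$. Then $\Phi$ is a supermartingale.

From every state, some route of bounded length makes $\Phi$ fall to at most half its value:

- A downward step in a tree does so at once.
- From an $\mathrm{in}$ or $\mathrm{st}$ state, follow rail checks inward through a bounded number of stages, or until stopping.
- From any other state, the chain can stop or reach one of the preceding states in a bounded number of steps, using Lemma 2(b) in the bulk. Meanwhile $\Phi$ rises by at most a bounded factor.

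The length bound $D'$ depends only on the degrees, and each route has probability at least $q^{-D'}$. Apply $\sqrt y=\frac12(1+y)-\frac12(1-\sqrt y)^2$ to the ratio of the final and initial values of $\Phi$. It follows that $\mathbb E\sqrt\Phi$ contracts by a fixed factor every $D'$ steps. Hence

$$\Pr\nolimits_e(\tau>t)\le C\sqrt{\Phi(e)}\,\mathrm e^{-\gamma_1t},$$

where $C$ and $\gamma_1>0$ depend only on the degrees. So $h$ is finite for large $R$. At the roots, $\Phi=\mathrm e^{O(R)}$ and $R\delta\to0$, so $h\to1$ as $R\to\infty$. ∎

**Lemma 6.** *There is a function $s$ from outer edges to $[0,1]$ that vanishes on edges at core checks and has the following properties. Put $\hat s(v,c)=0$ at hubs, $\hat s(v,c)=1$ at other core checks, and $\hat s(v,c)=\max_{u\in c\setminus v}s(u,c)$ elsewhere. Each outer variable has at most one edge with $\hat s>0$, and*

$$\frac1q\sum_{c'\ne c}\hat s(v,c')\le\frac34\,s(v,c)+(2/3)^R.\tag{7}$$

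*Proof:* Consider walks that start at $v$, do not leave it through $c$, and end at the first core check they meet, which must not be a hub. Let $j$ be the least number of variables on such a walk. Set $s(v,c)=(2/3)^j$ if $j<R$, and $s(v,c)=0$ otherwise.

Take a walk between core checks that has no interior core check and passes through fewer than $2R$ variables, all outer. By Lemma 3(b) it uses no link. From each end that is not a hub, it must therefore descend through all $R$ generations of a tree. With one such end it has at least $R$ variables, so $s$ vanishes at core checks. Two such ends would require $2R$ variables, so no variable has two edges with $\hat s>0$. The sum in (7) thus has at most one nonzero term, and (7) follows from $q\ge2$. ∎

We now change coordinates. Reverse the signs of the channel values and of all messages at the variables of $\mathcal T$. The decoding rules are unchanged, except that the outputs of the two defects acquire a minus sign. In these coordinates, all decisions are positive precisely when the wrong bits are those of $\mathcal T$.

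Suppose that the check rule is within $\zeta$ of MS. Define

$$o_l=q^{-l-1},\qquad x_l=(q-1)o_lX_l,\qquad z_l=x_l+o_l.$$

Let $y_l$ be the exact MS output computed from $x_l$, including the minus sign at defects. Then (1) gives

$$z_{l+1}(v,c)=\frac1q\sum_{c'\ne c}\big(y_l(v,c')+o_l\big)+\xi_l(v,c),\tag{8}$$

$$|x_{l+1}(v,c)|+o_{l+1}\le\frac1q\sum_{c'\ne c}\big(|y_l(v,c')|+o_l\big)+|\xi_l(v,c)|,\tag{9}$$

where $|\xi_l(v,c)|\le o_l(|\lambda_v-1|+q\zeta)$.

If every channel value in the computation tree of $x_l(e)$ is within $\zeta$ of $1$, then induction using (2) gives

$$|x_l(e)|+o_l\le1+(q+2)\zeta.\tag{10}$$

If that tree also contains no defect, then

$$z_l(e)\ge1-(q+2)\zeta.\tag{11}$$

Put $\Lambda=4C_0+6$. For an outer edge $e$, call $(e,l)$ *active* if $d(e)\le\Lambda(l+1)$. An active pair is on the *frontier* if $l\ge1$ and $d(e)>\Lambda l-2$. By Lemma 3(a), the computation tree of a frontier pair has no repeated node and no core check.

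The next theorem is deterministic. It allows channel errors throughout the distant part of the graph.

**Theorem 7.** *For large $R$ there are $\zeta>0$ and $D_1$, independent of $n$, with the following property. Suppose that the check rule is within $\zeta$ of MS and that, after the sign reversal,*

*(i) $|\lambda_v-1|\le\zeta$ whenever $d(v)\le D_1$;*

*(ii) $|\lambda_v-1|\le d(v)$ whenever $d(v)>D_1$;*

*(iii) $z_l(e)\ge(1-\frac1{2N})^l$ for every frontier pair.*

*Then the decoder is trapped by $\mathcal T$.*

*Proof:* Put $\eta=N^{-2}$ and choose $\zeta$ with $2(q+2)\zeta\le\frac\eta2(2/3)^{4N}$. Choose $D_1\ge10N$ so that every $d>D_1$ satisfies

$$d+1\le\eta(1-\delta)^{-d/2},\qquad (d+1)(3/4)^{d/\Lambda-2}\le\eta.$$

Consider functions on the $N$ edges at variables of $\mathcal T$. Let $J$ exchange the two halves of each edge of $H$, including the cut edge. Let $\Pi$ average over the edges at each variable, and put $Q=(d_v\Pi-\mathrm{Id})/q$.

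The symmetric operator $Q$ equals $1$ on the range of $\Pi$ and $-1/q$ on its orthogonal complement. So if $QJQ$ nearly preserves the norm of a vector, then $\Pi J\Pi$ does too. But $\Pi J\Pi$ acts as the normalized adjacency operator of $H$, which has a uniform gap. Hence

$$\|(QJ)^jf\|_2\le C\beta^j\|f\|_2\quad\text{for all }f\text{ of mean zero},\tag{12}$$

with $C$ and $\beta<1$ independent of $R$.

Let $I_l$ be the mean of $z_l$ over these $N$ edges. We prove the following statements by simultaneous induction on $l$:

$$|x_l(e)|+o_l\le1.1\,I_l\,h(e)\quad\text{for every outer }e,\tag{13}$$

$$z_l(e)\ge I_l\,(0.8-2s(e))\quad\text{for every active }(e,l),\tag{14}$$

$$z_{l+1}=Q(Jz_l+u_l)+f_l\quad\text{on the edges at }\mathcal T,\tag{15}$$

$$1-\tfrac34\delta\le I_{l+1}/I_l\le1-\tfrac1{2N}.\tag{16}$$

In (15), $u_l$ is supported on the $2M+2$ halves of marked edges, $-2.3I_l\le u_l\le0$, and $\|f_l\|_\infty\le2\eta I_l$.

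We have $|I_0-1|\le\zeta$. Statement (13) holds at $l=0$ by (i) and (ii). So does (14), after increasing $D_1$ to at least $\Lambda$. Assume (13) and (14) through iteration $l$, and (15) and (16) before iteration $l$.

Then $I_l\ge\frac12(2/3)^l$, so $o_l\le(3/4)^lI_l$. Also $o_l\le0.51I_l$, and $o_l\le0.3I_l$ if $l\ge1$. The choice of $\zeta$ and $D_1$ gives $|\xi_l(e)|\le\eta I_lh(e)$ on every outer edge. It gives $|\xi_l(e)|\le\eta I_l$ on the edges at $\mathcal T$ and whenever $(e,l+1)$ is active.

*Step 1: Messages inside the TS.* Unroll (15) and subtract means. By (12) and (16), the terms $u_{l-j}$ with $j>j_0$ contribute at most $0.005I_l$ to any coordinate, for some $j_0$ depending only on $M$ and the degrees. The initial deviation, the errors $f$, and the means of the last $j_0$ terms $u$ contribute $o(1)I_l$ as $R\to\infty$. Therefore

$$\Big|z_l-I_l-\sum_{j=1}^{\min(l,j_0)}(QJ)^{j-1}Q\,u_{l-j}\Big|\le0.01I_l.\tag{17}$$

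For large $R$, each ball of radius $j_0+1$ in $H$ is a tree with at most one marked edge. At any coordinate, the sum in (17) is thus either zero or $q^{-j}$ times a single entry of $u_{l-j}$. On marked edges it is zero. So $-0.2I_l\le z_l\le1.01I_l$. For $l\ge1$, use $|x_l|+o_l=\max(z_l,2o_l-z_l)$, and for $l=0$, use (i). This gives

$$|x_l|+o_l\le1.01I_l\ \text{ at }\mathcal T,\qquad z_l\ge0.99I_l\ \text{ on marked edges}.\tag{18}$$

*Step 2: Links do not limit these messages.* By (14), every outer input to a core check has $z_l\ge0.8I_l$, and hence $x_l>0$. Let $e$ be a link at a core check and $e'$ any edge at $\mathcal T$. We claim that

$$x_l(e)\ge|x_l(e')|-\eta I_l,\tag{19}$$

and that the error term can be dropped when $l\ge4N$.

For $l<4N$, the computation tree of $x_l(e)$ contains no core check, by Lemma 3(b). Then (10), (11) and the choice of $\zeta$ give (19).

For $l\ge4N$, unroll (8) through $2N$ iterations and use (2). By Lemma 3(b), no core check is met and the edges reached have $s=0$. All pairs involved are active. By (14) and (16),

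$$z_l(e)\ge(0.8-2N\eta)I_{l-2N}\ge0.7\,\mathrm e\,I_l>1.01I_l.$$

Together with (18), this proves the claim.

*Step 3: The update of the TS.* At an unmarked core check, (19) shows that $y_l+o_l$ differs from $Jz_l$ by at most $\eta I_l$ on the edges to $\mathcal T$. On marked edges, define $u_l=y_l+o_l-Jz_l$.

At a hub, all inputs are positive and have $z_l\ge0.8I_l$. Thus $-0.3I_l\le u_l\le0$.

At a defect, the message to $\mathcal T$ is negative, and its magnitude is at most that of the input from the tree root. By (13) and Lemma 5, $-1.21I_l\le y_l\le0$. Thus $-2.3I_l\le u_l\le-0.4I_l$.

This proves (15). Since $Q$ and $J$ preserve means,

$$-\frac{4.6(M+1)}N-2\eta\le\frac{I_{l+1}}{I_l}-1\le-\frac{0.8}N+2\eta,$$

which proves (16).

*Step 4: The upper bound.* By (2), (13) and (18), $|y_l|+o_l\le1.1I_l\hat h$ on outer edges. Then (5), (9) and (16) give

$$|x_{l+1}|+o_{l+1}\le\big(1.1(1-\delta)+\eta\big)I_lh\le1.1I_{l+1}h.$$

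*Step 5: The lower bound.* On the frontier, (14) at iteration $l+1$ follows from (iii) and (16). For any other active pair $(e,l+1)$, all outer messages used in the update are active at iteration $l$. The incoming messages then satisfy

$$y_l+o_l\ge I_l(0.8-2\hat s).\tag{20}$$

Indeed, this follows from (2) and (14) away from the core, from Step 3 at hubs, and from (18) at the other core checks. By (7) and (8),

$$z_{l+1}\ge I_l\big(0.8-\tfrac32s-2(2/3)^R-\eta\big)\ge I_{l+1}(0.8-2s).$$

The last inequality uses $I_{l+1}\ge\frac34I_l$, $I_l-I_{l+1}\ge I_l/(2N)$ and $N(2/3)^R\to0$. The induction is complete.

*Step 6: The decisions.* The decision statistic at $v$, multiplied by $(q-1)o_l$, is

$$\sum_c\big(y_l(v,c)+o_l\big)-2o_l+O\big(o_l(|\lambda_v-1|+\zeta)\big).$$

At a variable of $\mathcal T$ far from all marked edges, each summand is at least $0.98I_l$. That bit is therefore wrong at every iteration.

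At any variable of $\mathcal T$, all but at most one summand are at least $0.98I_l$, and the remaining one is at least $-1.3I_l$. For large $l$ all pairs are active. By (20) and Lemma 6, the sum at an outer variable is then at least $(0.8d_v-2)I_l\ge0.4I_l$. Since $o_l/I_l\to0$, eventually every decision is positive.

Finally, Steps 2 and 3 give $X_{l+1}\le\mathbf AX_l+O(1)$ on the state edges of the TS for $l\ge4N$. As $\mathbf A\ge0$ and $r\ge1$, we obtain $\limsup_l(q^lI_l)^{1/l}\le r$. By (13) and (18), the same bound holds for every message. ∎

We can now state the main result.

**Theorem 8.** *Under Assumptions 1–3, there are $\alpha',\gamma'>0$, depending only on the degrees, such that the following holds. For every $g$ there are an integer $a$ and an infinite family of $(d_v,d_c)$-regular Tanner graphs of girth at least $g$, all containing the same elementary $(a,2)$ TS $\mathcal T$, with these properties.*

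1. *LP decoding corrects every pattern of at most $\alpha'n$ errors. The minimum and stopping distances exceed $\alpha'n$, and the minimum AWGN pseudoweight is at least $n^{\gamma'}$.*
2. *There are $p_0,\sigma_0>0$, independent of $n$, such that the SPA and MS decoders are trapped by $\mathcal T$ with probability at least*
$$\tfrac12\,p^a\quad\text{on the BSC with }0<p\le p_0,\qquad \tfrac12\,\mathrm e^{-2a/\sigma^2}\quad\text{on the AWGN channel with }0<\sigma\le\sigma_0.$$
3. *On the AWGN channel at any fixed SNR above the DE threshold, the SPA decoder is trapped by $\mathcal T$ with probability bounded below by a positive constant independent of $n$.*

*Proof:* Fix $R$ and let $n_0$ range over all large integers. Part 1 follows from Lemma 4.

For the other parts, let $l_1$ be a constant and put $D_2=\max\{D_1,(\Lambda+2)(l_1+1)\}$. If the bound in (i) holds out to distance $D_2$, then (11) gives (iii) for $l\le l_1$. Uniformly in $n$, there are at most $\mathrm e^{O(d)}$ variables at distance $d\ge1$ from $\mathcal T$, and $\mathrm e^{O(l)}$ frontier pairs at iteration $l$.

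For part 2, measure LLRs in the unit $m=\ln((1-p)/p)$ or $m=2/\sigma^2$. At low noise the check rule is within $\zeta$ of MS. Condition on every original channel value in $\mathcal T$ being within $\zeta$ of $-1$. This has probability $p^a$ on the BSC, and at least $\mathrm e^{-2a/\sigma^2}$ on the AWGN channel for small $\sigma$.

We bound frontier messages by the usual moment recursion on a tree (compare [18]). Put $\theta=8\ln(2d_c^2)$. At low noise, $B_0=\mathbb E\,\mathrm e^{-\theta\lambda_v}\le2\mathrm e^{-\theta}$ for outer $v$. In a frontier computation tree, (2) and independence show that $B_l=\mathbb E\,\mathrm e^{-\theta X_l}$ satisfies

$$B_{l+1}\le(d_c\,\mathrm e^{\theta\zeta}B_l)^q.$$

Since $q\ge2$ and $\zeta\le1/16$, it follows that

$$B_l\le(d_c^2\,\mathrm e^{2\theta\zeta}B_0)^{q^l}\le\mathrm e^{-3\theta q^l/4}.$$

Therefore $\Pr(z_l<1/4)\le\Pr(X_l<q^l/2)\le\mathrm e^{-q^l}$. Choose $l_1$ so that $(1-\frac1{2N})^{l_1}\le1/4$ and these probabilities sum to at most $1/4$ over frontier pairs with $l>l_1$.

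As the noise vanishes, a union bound shows that (i) out to distance $D_2$, and (ii), hold with probability tending to one, uniformly in $n$. Theorem 7 thus applies with conditional probability at least $1/2$.

For part 3, fix the SNR and use the unit $m=l_1^2$, with $l_1$ large. Condition on the values in $\mathcal T$ as before. Condition also on $|\lambda_v|\ge1$ for each outer $v$ with $d(v)\le D_2$. For fixed $l_1$, the conditioning event has probability bounded below independently of $n$.

Each of these outer values then lies outside $[1,1+\zeta]$ with probability at most $2\mathrm e^{-m}$, and there are $\mathrm e^{O(l_1)}$ of them. Hence (i) out to distance $D_2$, and (ii), hold with conditional probability tending to one as $l_1\to\infty$.

Conditioning on a large LLR magnitude replaces a symmetric channel by an upgraded one, for which the same LLRs remain exact. On a tree, this cannot increase the Bhattacharyya parameter of an SPA message [19]. Above the DE threshold, that parameter is at most $\mathrm e^{-\gamma_2q^l}$ for some $\gamma_2>0$ and all large $l$ [18], [19]. By Markov's inequality, a frontier pair with $l>l_1$ violates (iii) with probability at most

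$$\exp\!\Big(mq^l\big(1-\tfrac1{2N}\big)^l-\gamma_2q^l\Big)\le\mathrm e^{-\gamma_2q^l/2}.$$

The sum over frontier pairs tends to zero as $l_1\to\infty$. Fixing a large $l_1$ and applying Theorem 7 completes the proof. ∎

**Example 1.** For $(3,6)$-regular codes, $q=2$ and (6) gives $\nu=9/8$. Apart from contributions through links, the rail checks force the weight of a pseudocodeword to double at each stage outward, so little weight can remain near $\mathcal T$. The steering checks still give the chain of Lemma 5 an inward drift, so message magnitudes remain tied to those in $\mathcal T$. The Gaussian approximation in [8] predicts that mean LLRs eventually at least double at each iteration when $E_b/N_0>5.077$ dB. On our codes, at every such SNR, there is a probability bounded below independently of $n$ that all SPA messages grow at a rate of at most $r<2$.

**Corollary 9.** *For the codes of Theorem 8 on a BSC with fixed $0<p<\min(p_0,\alpha')$, the LP block error rate is $\mathrm e^{-\Omega(n)}$. The non-saturating flooding SPA and MS decoders have block error rate at least $p^a/2$, for every iteration limit and stopping rule.*

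*Proof:* More than $\alpha'n$ channel errors occur with exponentially small probability. Apply parts 1 and 2 of Theorem 8. ∎

## V. Conclusion

The inequality $r<d_v-1$ does not ensure that a non-saturating decoder corrects an elementary TS in a finite graph. The TS can reduce the growth rate of every outside message to at most its own. For the degrees of Assumption 1, this happens in locally tree-like regular codes with linear distance, a linear LP correction radius and any prescribed fixed lower bound on the girth. No upper bound on the SPA or MS block error rate that vanishes as the minimum pseudoweight grows can therefore hold for all such codes.

We have not tried to make $a$ small, and the proven floor is far below practical error rates. It remains open how small such a TS can be, and whether this feedback matters in short codes such as the Margulis code.

## References

[1] R. G. Gallager, "Low-density parity-check codes," *IRE Trans. Inf. Theory*, vol. 8, 1962.

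[2] D. J. C. MacKay and M. S. Postol, "Weaknesses of Margulis and Ramanujan–Margulis low-density parity-check codes," *Electron. Notes Theor. Comput. Sci.*, vol. 74, 2003.

[3] T. Richardson, "Error floors of LDPC codes," in *Proc. 41st Allerton Conf.*, 2003.

[4] J. Sun, "Studies on graph-based coding systems," Ph.D. dissertation, Ohio State University, 2004.

[5] S. Zhang and C. Schlegel, "Controlling the error floor in LDPC decoding," *IEEE Trans. Commun.*, vol. 61, 2013.

[6] B. K. Butler and P. H. Siegel, "Error floor approximation for LDPC codes in the AWGN channel," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[7] X. Zhang and P. H. Siegel, "Quantized iterative message passing decoders with low error floor for LDPC codes," *IEEE Trans. Commun.*, vol. 62, 2014.

[8] B. K. Butler and P. H. Siegel, "LDPC code density evolution in the error floor region," arXiv:1409.5783, 2014.

[9] N. Wiberg, "Codes and decoding on general graphs," Ph.D. dissertation, Linköping University, 1996.

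[10] P. O. Vontobel and R. Koetter, "Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes," arXiv:cs/0512078, 2005.

[11] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[12] J. Feldman, T. Malkin, R. A. Servedio, C. Stein, and M. J. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[13] N. Axvig, D. Dreher, K. Morrison, E. Psota, L. C. Pérez, and J. L. Walker, "Analysis of connections between pseudocodewords," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[14] M. Stepanov, "Instantons causing iterative decoding to cycle," arXiv preprint, 2011.

[15] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Univ. Halle*, vol. 12, 1963.

[16] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1999.

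[17] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[18] M. Lentmaier, D. V. Truhachev, K. S. Zigangirov, and D. J. Costello, "An analysis of the block error probability performance of iterative decoding," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[19] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge Univ. Press, 2008.
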